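# Shape sensitivity and optimal shapes of slip-driven microswimmers in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the best swimming efficiency of a slip-driven body in Stokes flow depends on its shape. We obtain its shape derivative for any smooth three-dimensional body, with rotation allowed, extending the axisymmetric formula of Liu, Zhu, Guo, Bonnet and Veerapaneni. We then analyze the problem those authors treated numerically: maximizing the efficiency at fixed reduced volume $\nu$. For every $\nu<1$ the supremum is infinite, and no smooth axisymmetric body is a local maximizer in the Hausdorff distance. Among convex bodies a maximizer exists, and the maximum has order $\nu^{-4}/\log(1/\nu)$ as $\nu\to0$. For convex axisymmetric bodies we find the sharp constant and prove that the maximizers converge to an explicit profile, made of two cones joined by a cosine arc.

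**Key words.** Low-Re locomotion, shape sensitivity analysis, convex bodies, slender-body asymptotics

**AMS subject classifications.** 49Q10, 49Q12, 76D07, 76Z10

## 1. Introduction

A ciliated cell or a phoretic particle is commonly modeled as a rigid body that propels itself by a tangential slip of its surface [10, 2]. Its efficiency compares the power needed to tow the body with the power spent in swimming at the same velocity. Both the slip and the shape affect this ratio. The best slip for a given shape is now well understood, but much less has been proved about the best shape.

Leshansky et al. [9] observed that a treadmilling needle dissipates very little. For a spheroid of small aspect ratio $\epsilon$, they found a slip of efficiency about $1/(2\epsilon^2\log^2\epsilon)$ and an upper bound of about $1/(3\epsilon^2\log(1/\epsilon))$. Vilfan [18] optimized the shape numerically for a different cost, the dissipation inside the ciliary layer, and found bodies with polar protrusions. Guo et al. [7] computed optimal slips on general axisymmetric bodies. Nasouri, Vilfan and Golestanian [13] expressed the least power of any swimmer through its no-slip and perfect-slip resistance tensors, a result applied to nearly spherical bodies in [5].

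The closest work is that of Liu et al. [11]. Their main result, Proposition 3.5, gives the shape derivative of the optimal efficiency of an axisymmetric body in axial translation, under axisymmetric perturbations. They used it to compute efficient shapes of prescribed reduced volume $\nu$, which turned out elongated, fore-aft symmetric and pointed. The existence of an optimum was not examined. More recently, Bonnet et al. [3] and Das et al. [6] optimized the slip on arbitrary three-dimensional bodies, with the shape held fixed.

We make three contributions. First, we remove all symmetry assumptions from the sensitivity formula (Theorem 3.2). Its no-slip ingredient is due to Pironneau [15] and, for general rigid motions, to Moreau, Ishimoto and Privat [12]. Second, we prove that the optimization problem of [11] has no solution for any $\nu<1$ (Theorem 3.3). The construction uses thin spikes, as suggested by [9, 18]. Third, we show that convexity restores existence, and we solve the convex axisymmetric problem explicitly as $\nu\to0$ (Theorem 3.4). Existence for a different problem, drag minimization with Navier slip, was studied in [4].

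Section 2 sets up the flow problems. Section 3 states the three theorems and proves the first; the other two are proved in Sections 4 and 5. Section 6 compares the results with [11], and Section 7 concludes. Two auxiliary proofs are in the appendices.

## 2. Forward problem formulation

### 2.1. Geometry and notation

A *body* $K$ is the closure of a bounded Lipschitz domain whose complement $\Omega=\mathbb R^3\setminus K$ is connected. As in [11], the unit normal $n$ on $\Gamma=\partial K$ points into the body. *Smooth* means $C^\infty$. We use cylindrical coordinates $(r,\varphi,z)$, and call $K$ *axisymmetric* if $\Gamma$ is generated by rotating an arc that meets the $z$-axis only at its two ends, the poles. If $K$ has volume $V$ and surface area $A$, its reduced volume is
$$\nu(K)=6\sqrt\pi\,V/A^{3/2}\in(0,1].$$

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $X\asymp Y$ if $X/Y$ lies between positive absolute constants. We fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Applying Cauchy–Schwarz to $g(\rho)=-\int_\rho^2(\chi g)'dr$ gives
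$$|g(\rho)|^2\le C\log(2/\rho)\int_\rho^2\big(|g'|^2+|g|^2\big)\,r\,dr,\qquad 0<\rho\le1. \tag{2.1}$$

### 2.2. Flow problems

Let $\mu$ be the viscosity and $D[u]$ the symmetric part of $\nabla u$. Set
$$\mathcal V=\{u\in L^6(\Omega)^3:\ \nabla u\in L^2,\ \operatorname{div}u=0\},\qquad a(u,w)=2\mu\int_\Omega D[u]:D[w].$$
By Korn's inequality, $(\mathcal V,a)$ is a Hilbert space. Let $\mathcal R$ be the space of rigid velocities $\xi(x)=U+\omega\times x$. For $\xi\in\mathcal R$ we consider three kinds of flow in $\mathcal V$.

- The *no-slip flow* $\hat u_\xi$ minimizes $a(u,u)$ subject to $u=\xi$ on $\Gamma$.
- The *perfect-slip flow* $u_\xi$ minimizes $a(u,u)$ subject to $(u-\xi)\cdot n=0$ on $\Gamma$.
- A *swimming flow* of velocity $\xi$ satisfies $(u-\xi)\cdot n=0$ on $\Gamma$, and $a(u,w)=0$ for every $w\in\mathcal V$ with rigid trace. Its slip is the trace of $u-\xi$.

The last orthogonality condition is the weak form of the Stokes equations with zero net force and torque. If $K$ is smooth, then $\hat u_\xi$ and $u_\xi$ are smooth up to $\Gamma$, and the traction $f=-pn+2\mu D[u]n$ of $u_\xi$ is normal.

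The resistance forms are
$$\hat M(\xi,\zeta)=a(\hat u_\xi,\hat u_\zeta),\qquad M(\xi,\zeta)=a(u_\xi,u_\zeta).$$
We abbreviate $M[\xi]=M(\xi,\xi)$, and likewise for $\hat M$. Clearly $M[\xi]\le\hat M[\xi]$. The drag coefficients $F_0=\hat M[e_z]$ and $F_s=M[e_z]$ are positive.

Extending fields by $\xi$ inside $K$ gives
$$\hat M[\xi]=\min\Big\{\mu\int_{\mathbb R^3}|\nabla u|^2:\ u\in L^6,\ \operatorname{div}u=0,\ u=\xi\text{ on }K\Big\}, \tag{2.2}$$
so $\hat M[\xi]$ increases with $K$. We also use Oberbeck's formulas [8]. For a prolate spheroid with semi-axes $a_1,a_2,a_2$, as $a_2/a_1\to0$,
$$F_0\sim\frac{4\pi\mu a_1}{\log(a_1/a_2)}\ \text{ (axial motion)},\qquad F_0\sim\frac{8\pi\mu a_1}{\log(a_1/a_2)}\ \text{ (transverse motion)}. \tag{2.3}$$

## 3. Optimization problems and shape sensitivity analysis

### 3.1. Optimization problems

Let $P(K,\xi)$ be the infimum of $a(u,u)$ over swimming flows of velocity $\xi$, with $P=\infty$ if there are none. The optimal efficiency is
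$$E(K,\xi)=\hat M[\xi]/P(K,\xi),\qquad E(K):=E(K,e_z).$$
The number $E(K)$ does not depend on $\mu$ or on the size of $K$. The problem posed in [11, (3.9)] is
$$\text{maximize }E(K)\text{ over axisymmetric bodies with }\nu(K)=\nu_0. \tag{3.1}$$

### 3.2. Partial optimization with fixed shape

We need the minimum dissipation theorem of [13] in a form that involves no matrix inversion. The superposition argument is theirs.

**Lemma 3.1.** *For every body,*
$$P(K,\xi)=\sup_{\zeta\in\mathcal R}\big\{M[\xi+\zeta]-\hat M[\zeta]\big\}. \tag{3.2}$$
*If $\zeta$ attains the supremum, then $u_{\xi+\zeta}-\hat u_\zeta$ is an optimal swimming flow. Moreover*
$$E(K)\le F_0/F_s-1,\quad\text{with equality if $K$ is axisymmetric.} \tag{3.3}$$

*Proof.* A swimming flow $u$ is orthogonal to $\hat u_\zeta$, and $u+\hat u_\zeta$ competes with $u_{\xi+\zeta}$. Hence $a(u,u)+\hat M[\zeta]\ge M[\xi+\zeta]$.

If the supremum of this quadratic polynomial is finite, it is attained, at a point where
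$$M(\xi+\zeta,\cdot)=\hat M(\zeta,\cdot). \tag{3.4}$$
For $w\in\mathcal V$ with rigid trace $\sigma$, minimality gives $a(u_{\xi+\zeta},w)=M(\xi+\zeta,\sigma)$ and $a(\hat u_\zeta,w)=\hat M(\zeta,\sigma)$. Thus $u_{\xi+\zeta}-\hat u_\zeta$ is a swimming flow, and it achieves equality.

Restricting (3.2) to $\zeta\in\mathbb Re_z$ gives $P(K,e_z)\ge F_0F_s/(F_0-F_s)$. If $K$ is axisymmetric, nothing is lost by this restriction. Indeed, the function in (3.2) is concave and invariant under the rotations and reflections fixing the axis pointwise, and averaging over these maps $\mathcal R$ onto $\mathbb Re_z$. ∎

In the axisymmetric case the optimal flow is thus axisymmetric without swirl, so $E(K)$ is the functional of [11].

### 3.3. Shape sensitivity of the swimming efficiency

For $\theta\in C_c^\infty(\mathbb R^3)^3$ put $T_\eta=I+\eta\theta$ and $\theta_n=\theta\cdot n$. A prime on a shape functional denotes its derivative along $T_\eta K$ at $\eta=0$. For a tangential field $s$, let $D_S[s]$ be the symmetric part of its covariant derivative on $\Gamma$, whose trace is $\operatorname{div}_Ss$. Let $t_\xi$ be the tangential traction of $\hat u_\xi$.

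**Theorem 3.2.** *Let $K$ be any smooth body, and let $\xi\in\mathcal R$ not be everywhere tangent to $\Gamma$. Then (3.4) has a unique solution $\zeta$. Let $s=(u_{\xi+\zeta}-\xi-\zeta)|_\Gamma$ be the optimal slip, let $f_n$ be the normal traction of $u_{\xi+\zeta}$, and set*
$$g=2\mu|D_S[s]|^2+2\mu(\operatorname{div}_Ss)^2-2s\cdot\nabla_Sf_n+\frac1\mu|t_\zeta|^2 .$$
*Then $P=P(K,\xi)$ and $E=E(K,\xi)$ are differentiable in every direction $\theta$, and*
$$P'=\int_\Gamma g\,\theta_n\,dS,\qquad E'=-\frac1P\int_\Gamma\Big(Eg+\frac1\mu|t_\xi|^2\Big)\theta_n\,dS. \tag{3.5}$$

Only the flows that determine the optimal slip appear in (3.5), so no further adjoint problem has to be solved.

### 3.4. Optimal shapes

**Theorem 3.3.** *Let $0<\nu_0<1$, and let $\mathcal S$ be the class of smooth axisymmetric bodies with $\nu=\nu_0$.*

*(a) For every $K\in\mathcal S$ there are bodies in $\mathcal S$ of strictly larger efficiency whose boundaries are arbitrarily close to $\partial K$ in the Hausdorff distance.*

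*(b) $\sup_{\mathcal S}E=\infty$. In particular, problem (3.1) has no solution.*

A further constraint is therefore necessary, and we impose convexity. Let $q\approx0.7800$ be the unique positive root (see Appendix B) of
$$18q^3-11q+(5q^2-3)\operatorname{arccot}q=0. \tag{3.6}$$
Put $\gamma=\operatorname{arccot}q$ and $\lambda=3q+\gamma$. Define $H$ on $[0,2\lambda]$ by $H(2\lambda-x)=H(x)$ and
$$H(x)=\begin{cases}x,&0\le x\le3q,\\[2pt] 2q+\dfrac{\cos(\lambda-x)}{\sin\gamma},&3q\le x\le\lambda.\end{cases} \tag{3.7}$$
Finally set
$$h_*(z)=\frac{H(2\lambda z)}{H(\lambda)},\qquad C_*=\frac{768\,q^3\lambda}{(9q^2+4q\gamma+2)^3}\approx1.080 .$$

**Theorem 3.4.** *(a) For every $\nu\in(0,1]$, $E$ attains a maximum $E_{\rm c}(\nu)$ over all convex bodies of reduced volume $\nu$, and a maximum $E_{\rm ax}(\nu)$ over the axisymmetric ones.*

*(b) There is an absolute constant $C$ such that*
$$E_{\rm ax}(\nu)\le E_{\rm c}(\nu)\le\frac{C}{\nu^4\,(1+\log(1/\nu))}.$$

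*(c) As $\nu\to0$,*
$$E_{\rm ax}(\nu)=\frac{C_*+o(1)}{\nu^4\log(1/\nu)} .$$

*(d) Let $K_j=\{0\le z\le1,\ r\le R_j(z)\}$ be convex bodies with $\nu_j=\nu(K_j)\to0$ and $E(K_j)/E_{\rm ax}(\nu_j)\to1$. Then $R_j/\max R_j\to h_*$ uniformly on $[0,1]$.*

### 3.5. Proof of Theorem 3.2

The proof has four steps.

*1. The form $\hat M-M$ is positive definite.* Suppose $\hat M[\sigma]=M[\sigma]$ with $\sigma=U+\omega\times x$. By uniqueness of minimizers, $\hat u_\sigma=u_\sigma=:u$.

The field $v=u-\sigma$ vanishes on $\Gamma$, so $\nabla v=\partial_nv\otimes n$ there. Incompressibility makes $\partial_nv$ tangential, and $\mu\partial_nv$ is the tangential traction, which is zero. Thus $\operatorname{curl}u=2\omega$ on $\Gamma$.

Since $\operatorname{curl}u$ is harmonic and decays, it equals $2\omega\Phi$, where $\Phi>0$ is the capacitary potential of $K$. Taking the divergence gives $\omega\cdot\nabla\Phi=0$, which forces $\omega=0$ because $\Phi\to0$ at infinity. Then $u$ is harmonic, so $u=U\Phi$, and the same argument gives $U=0$.

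Hence (3.4) is uniquely solvable. Also $P\ge M[\xi]>0$, by the assumption on $\xi$.

*2. Transport of admissible fields.* For $u\in\mathcal V$ and $\sigma\in\mathcal R$, apply the Piola transform to $v=u-\sigma$:
$$u_\eta=\sigma+v_\eta,\qquad v_\eta\circ T_\eta=\frac{\nabla T_\eta\,v}{\det\nabla T_\eta}. \tag{3.8}$$
This preserves incompressibility and each of the boundary conditions $v=0$ and $v\cdot n=0$. For both passive problems, it is therefore a bijection between the admissible fields of $K$ and those of $T_\eta K$.

The difference $D[u_\eta]\circ T_\eta-D[u]$ is linear in $(v,\nabla v)$. Its coefficients are smooth in $(x,\eta)$, supported in $\operatorname{supp}\theta$, and zero at $\eta=0$. The dissipation of $u_\eta$ is thus a quadratic functional of $u$ on a fixed affine space, smooth in $\eta$ and uniformly coercive for small $\eta$. Consequently its minimum is smooth in $\eta$, and the derivative may be computed with $u$ frozen at the minimizer.

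*3. Derivatives of the resistance forms.* At a fixed point of space, (3.8) gives
$$\dot v:=\partial_\eta v_\eta|_{\eta=0}=(v\cdot\nabla)\theta-(\operatorname{div}\theta)v-(\theta\cdot\nabla)v=\operatorname{curl}(\theta\times v).$$
By the transport theorem and the Stokes equations, the derivative of the minimum is
$$\int_\Gamma2\mu|D[u]|^2\theta_n\,dS+2a(u,\dot v)=\int_\Gamma\big(2\mu|D[u]|^2\theta_n+2f\cdot\dot v\big)\,dS .$$

For the no-slip flow, $\dot v=-\theta_nt_\sigma/\mu$ and $2\mu|D[u]|^2=|t_\sigma|^2/\mu$ on $\Gamma$. We recover the formula of [15, 12]:
$$\hat M'[\sigma]=-\frac1\mu\int_\Gamma|t_\sigma|^2\theta_n\,dS. \tag{3.9}$$

For the perfect-slip flow, $f=f_nn$ and
$$\dot v\cdot n=\operatorname{div}_S\big((\theta\times v)\times n\big)=\operatorname{div}_S(\theta_nv).$$
The tangential block of $D[u]$ is $D_S[v]$, its mixed components vanish, and its normal component is $-\operatorname{div}_Sv$. Integrating by parts on $\Gamma$,
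$$M'[\sigma]=\int_\Gamma\big(2\mu|D_S[v]|^2+2\mu(\operatorname{div}_Sv)^2-2v\cdot\nabla_Sf_n\big)\theta_n\,dS. \tag{3.10}$$

*4. End of proof.* The maximum in (3.2) is nondegenerate by Step 1, so $P'=M'[\xi+\zeta]-\hat M'[\zeta]$. Also $E'=(\hat M'[\xi]-EP')/P$. Inserting (3.9) and (3.10) gives (3.5). ∎

## 4. Proof of Theorem 3.3

From now on $\mu=1$. A stream function $\psi(r,z)$ generates the divergence-free field
$$\mathcal U[\psi]=r^{-1}(\partial_r\psi\,e_z-\partial_z\psi\,e_r)=\operatorname{curl}(\psi e_\varphi/r),$$
which is tangent to the level sets of $\psi$. Note that $e_z=\mathcal U[r^2/2]$.

We attach a thin spike to $K\in\mathcal S$ and show that it raises $F_0$ much more than $F_s$. Constants in this section may depend on $K$.

*1. Preparation.* Put the upper pole at the origin. Since $K$ is not a ball, its mean curvature is not constant, by Alexandrov's theorem. Hence there is an axisymmetric $\theta$, supported away from the axis, with $\nu'\ne0$. Choose $c_0>0$ so small that the cone $\{z>0,\ r\le c_0z\}$ lies in $\Omega$ and misses $\operatorname{supp}\theta$.

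The flow $u=u_{e_z}$ is axisymmetric without swirl, by uniqueness. Thus $v=u-e_z=\mathcal U[\psi]$, with $\psi=0$ on $\Gamma$ and on the axis. We claim that $\beta=\psi/r^2$ is bounded in $C^2$ on $\overline\Omega\cap\{r\le2\}$.

To see this, integrate $d\psi=r(v_z\,dr-v_r\,dz)$ from the axis. Near a pole, where $\Gamma$ is a graph $z=Z(r)$, integration along vertical translates of the graph gives
$$\beta(r,z)=\int_0^1t\,\big[v_z-Z'(tr)v_r\big]\big(tr,\ z-Z(r)+Z(tr)\big)\,dt .$$
Near the rest of the axis, and for large $|z|$, the same formula holds with $Z=0$. On the remaining compact set $r$ is bounded below. This proves the claim.

*2. Adding a spike.* Let
$$N=\{0\le z\le\ell,\ r\le R(z)\},\qquad R(z)=\epsilon\,\ell^{-3}z(\ell-z),$$
and extend $R$ by zero. We let $\epsilon\to0$, with $\ell$ fixed for part (a) and $\ell=1/\epsilon$ for part (b). In the first case constants may also depend on $\ell$. In both cases $N\setminus\{0\}$ lies in the cone, and $N$ has area and volume $O(\epsilon)$.

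The function $\psi_1=(r^2-R^2\chi(r))\beta$ vanishes on $\Gamma$ and on $\partial N$. Put
$$u_1=e_z+\mathcal U[\psi_1]=u-w,\qquad w=\mathcal U[R^2\chi\beta].$$
Since $R^2\in W^{2,\infty}(\mathbb R)$, the field $w$ has no jump across $z=0$ or $z=\ell$. It vanishes for $r\ge2$, and differentiation gives
$$|\nabla w|\le C\Big(\frac{R^2+R|R'|}{r^2}+\frac{|(R^2)''|}{r}\Big).$$
Therefore, in both cases,
$$\int_{\Omega\setminus N}|\nabla w|^2\le C\int_0^\ell\Big(R^2+R'^2+|(R^2)''|^2\log\frac2R\Big)dz=O(\epsilon^2).$$
The dissipation of $u_1$ in $\Omega\setminus N$ is thus at most $F_s(K)+C\epsilon$.

*3. Smoothing.* Let $\kappa=1-\chi(|x|/\rho)-\chi(|x-\ell e_z|/\rho)$ and $u_2=e_z+\mathcal U[\kappa\psi_1]$. Near the two tips of $N$ and in $\Omega\setminus N$, the potential $\psi_1e_\varphi/r$ is $O(r)$ and has bounded gradient. Hence $|\nabla u_2|\le|\nabla u_1|+C/\rho$ within distance $2\rho$ of the tips, while $u_2=u_1$ elsewhere. The dissipation of $u_2$ therefore tends to that of $u_1$ as $\rho\to0$.

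Within distance $\rho$ of the tips, $u_2=e_z$. Inside these two balls, add material to $K\cup N$ to form a smooth neck and a smooth cap, changing area and volume by $O(\rho^2)$. This gives a smooth axisymmetric body $K_1\supset K\cup N$ for which $u_2$ is admissible. With $\rho$ small enough in terms of $\epsilon$, the dissipation of $u_2$ is at most $F_s(K)+C\epsilon$.

*4. Restoring the constraint.* The field $\theta$ vanishes near $K_1\setminus K$, so $\nu(T_\eta K_1)=\nu(T_\eta K)+O(\epsilon)$ uniformly for small $\eta$. Since $\nu'\neq0$, the intermediate value theorem gives $\eta=O(\epsilon)$ with $K_2=T_\eta K_1\in\mathcal S$.

The transform (3.8) and its inverse change the dissipation by $O(\eta)$ on fields whose $H^1$ norm on $\operatorname{supp}\theta$ is bounded. Applied to $u_2$, this yields
$$F_s(K_2)\le F_s(K)+C\epsilon. \tag{4.1}$$
For fixed $\ell$, the no-slip flow of $K_2$ is also bounded in this sense, by (2.2). Transporting it back gives
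$$F_0(K_2)\ge F_0(K_1)-C\epsilon. \tag{4.2}$$

*5. End of proof.* For (b), $K_2$ contains $N$, hence a spheroid with semi-axes $\ell/4$ and $3/(16\ell^2)$. By (2.2) and (2.3), $F_0(K_2)\ge c\,\ell/\log\ell$. Then (3.3) and (4.1) give $E(K_2)\to\infty$.

For (a), let $\hat u$ and $\hat u_1$ be the no-slip flows of $K$ and $K_1$, extended by $e_z$. The field $\hat u$ is analytic in $\Omega$ and decays along the positive axis. It therefore differs from $e_z$ somewhere on the axial segment $(0,\ell)$. So there is a fixed compact interval $I\subset(0,\ell)$ such that $|\hat u_1-\hat u|\ge c$ on $\partial N\cap\{z\in I\}$ for all small $\epsilon$.

Since $\hat u_1-\hat u$ vanishes on $K$, it is orthogonal to $\hat u$. By (2.1) and Sobolev's inequality,
$$F_0(K_1)-F_0(K)=\int_{\mathbb R^3}|\nabla(\hat u_1-\hat u)|^2\ge\frac{c}{\log(1/\epsilon)} .$$
This gain dominates the $O(\epsilon)$ losses in (4.1) and (4.2), so $E(K_2)>E(K)$ for small $\epsilon$. The two boundaries are then within Hausdorff distance $2\ell$, and $\ell>0$ was arbitrary. ∎

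## 5. Proof of Theorem 3.4

We use two lemmas, proved in Appendices A and B. The constants in the first do not deteriorate as the body becomes thin.

**Lemma 5.1.** *Let $K$ be convex, $x_0\in K$, $\rho>0$ and $u\in\mathcal V$. With an absolute constant $C$,*
$$\Big\|\frac{u}{|x-x_0|}\Big\|\le2\|\nabla u\|,\qquad\int_{\Gamma\cap B(x_0,\rho)}|u|^2dS\le C\rho\,\|\nabla u\|^2. \tag{5.1}$$
*If moreover $(u-\xi)\cdot n=0$ on $\Gamma$, with $\xi=U+\omega\times x$, then*
$$\|\nabla u\|^2\le a(u,u)+2|\omega|\int_\Gamma|u-\xi|\,dS. \tag{5.2}$$

**Lemma 5.2.** *Write $I_p(h)=\int_0^1h^p$. Over nonzero concave $h\in H_0^1(0,1)$, the functional*
$$J(h)=\frac{I_2(h)^4}{I_1(h)^6\int_0^1h'^2}$$
*has maximum $\frac{16}{81}C_*$, attained exactly at the positive multiples of $h_*$.*

By John's theorem [16], a convex body lies between an ellipsoid with semi-axes $a_1\ge a_2\ge a_3$ and its concentric copy scaled by $1/3$. Hence
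$$V\asymp a_1a_2a_3,\qquad A\asymp a_1a_2,\qquad\nu^2\asymp a_3^2/(a_1a_2). \tag{5.3}$$

*1. Existence.* Take a maximizing sequence $K_j$ of unit volume in either class. By (5.3), $a_1/a_3$ is bounded. After translations, along the axis in the axisymmetric case, we have $B(0,c)\subset K_j\subset B(0,C)$. By Blaschke's theorem a subsequence converges to a body $K$ of the same class and the same reduced volume.

Since $(1-o(1))K\subset K_j\subset(1+o(1))K$, monotonicity and scaling in (2.2) give $\hat M_{K_j}\to\hat M_K$.

Fix $\xi\in\mathcal R$ and let $u_j$ be the corresponding perfect-slip flow of $K_j$. Its dissipation is at most $\hat M_{K_j}[\xi]\le C$. By Lemma 5.1, $\nabla u_j$ and $u_j/|x|$ are bounded in $L^2(\Omega_j)$. Extended by $\xi$ inside $K_j$, the fields $u_j$ are divergence-free distributions on $\mathbb R^3$.

A subsequence converges weakly in $L^2_{\rm loc}(\mathbb R^3)$ and in $H^1_{\rm loc}(\Omega)$. The limit $u$ is divergence-free on $\mathbb R^3$, equals $\xi$ in $K$, and has $\nabla u,\ u/|x|\in L^2(\Omega)$. Thus $u|_\Omega\in\mathcal V$ and $(u-\xi)\cdot n=0$ on $\Gamma$, which gives
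$$M_K[\xi]\le\liminf M_{K_j}[\xi].$$
By (3.2), $0<P(K,e_z)\le\liminf P(K_j,e_z)$. Hence $E(K)\ge\limsup E(K_j)$, proving (a).

*2. The bound for all convex bodies.* Scale so that $a_1=1$, and use coordinates $y_1,y_2,y_3$ along the axes of the ellipsoid, with origin at its center. Let $u=u_{e_z}$, so that $\|\nabla u\|^2\le F_s$ by (5.2). If $d_j$ are the components of $e_z$ in these coordinates, the boundary condition gives
$$d_jV=-\sum_i\int_\Gamma y_ju_in_i\,dS. \tag{5.4}$$
We claim that each integral is at most $Ca_2\|\nabla u\|$ in absolute value.

By (5.1), $\|u\|_{L^2(\Gamma)}\le C\|\nabla u\|$. If $j\ne1$, the claim follows from $|y_j|\le a_2$ and $A\le C$. If $i=1$, it follows from $\int_\Gamma n_1^2\le\int_\Gamma|n_1|\le2\pi a_2^2$.

For $j=1$ and $i=2$, set
$$G=y_1y_3\,\chi(|y_1|)\,\chi\Big(\sqrt{y_2^2+y_3^2}\,/a_2\Big),\qquad b=(0,\partial_3G,-\partial_2G).$$
The field $b$ is divergence-free, bounded by $C$, supported in a set of volume $Ca_2^2$, and equal to $(0,y_1,0)$ on $K$. Hence
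$$\Big|\int_\Gamma y_1u_2n_2\,dS\Big|=\Big|\int_\Omega b\cdot\nabla u_2\Big|\le Ca_2\|\nabla u\|.$$
The case $j=1$, $i=3$ is the same, and the claim is proved.

Some $|d_j|$ is at least $1/\sqrt3$, so (5.3) and (5.4) give $F_s\ge ca_3^2$. Also $K$ lies in the spheroid with semi-axes $1,a_2,a_2$. By (2.3) and (3.3),
$$E(K)\le\frac{C}{a_3^2\,(1+\log(1/a_2))}. \tag{5.5}$$
Put $m=a_3^2/a_2\asymp\nu^2$ and $t=a_2^2/a_3^2\ge1$. Then $a_3^2=m^2t$, $a_2=mt$, and
$$t\,(1+\log(1/a_2))\ge1+\log(1/a_2)+\log t=1+\log(1/m).$$
This proves (b).

*3. Reduction to the perfect-slip drag.* Let $K=\{0\le z\le1,\ r\le R(z)\}$ be convex. Write $R=\epsilon h$ with $\max h=1$; flat ends are allowed. Concavity gives $h\ge\min(z,1-z)$. The estimates of this step hold as $\epsilon\to0$, uniformly in $h$.

Since $\int R|R'|\le\epsilon^2$, we have $A=2\pi\epsilon I_1+O(\epsilon^2)$ and $V=\pi\epsilon^2I_2$. Thus
$$\nu^2=\tfrac92\,\epsilon\,I_2^2I_1^{-3}\,(1+O(\epsilon)). \tag{5.6}$$
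For each small $\delta>0$, $K$ contains a spheroid with semi-axes $\frac12-\delta$ and $\delta\epsilon$, and lies in one with semi-axes $\frac12+\delta$ and $C_\delta\epsilon$. By (2.3), $F_0\sim2\pi/\log(1/\epsilon)$. Combining this with (3.3) and (5.6),
$$\nu^4\log(1/\nu)\,(1+E)=(1+o(1))\,\frac{81}{16}\,\frac{I_2^4}{I_1^6}\,\frac{4\pi\epsilon^2}{F_s}. \tag{5.7}$$

*4. Bodies that reach the constant.* Take $R=\epsilon h_*$, extended by zero, so that $R^2\in W^{2,\infty}(\mathbb R)$. The field $w=\mathcal U[R^2\chi(r)/2]$ is admissible, because the stream function of $w-e_z$ vanishes on $\Gamma$. For $R<r<1$,
$$w=-\frac{RR'}r\,e_r,\qquad 2|D[w]|^2=\frac{4R^2R'^2}{r^4}+\frac{|(RR')'|^2}{r^2}.$$
The region $r\ge1$ contributes $O(\epsilon^4)$ to the dissipation. Hence
$$F_s\le4\pi\epsilon^2\int_0^1h_*'^2+O\big(\epsilon^4\log(1/\epsilon)\big).$$
The reduced volumes of these bodies take all small positive values. By (5.7) and Lemma 5.2,
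$$\liminf_{\nu\to0}\nu^4\log(1/\nu)\,E_{\rm ax}(\nu)\ge C_*. \tag{5.8}$$

*5. Lower bounds for the perfect-slip drag.* Let $K$ be as in Step 3, with $\epsilon\le1/2$, and let $u=u_{e_z}$. We keep two entries of the strain rate:
$$r|D[u]|^2\ge r(\partial_ru_r)^2+u_r^2/r\ge|\partial_r(u_r^2)|.$$
Integration over $r>R(z)$ gives
$$F_s\ge4\pi\int_0^1u_r(R(z),z)^2\,dz=4\pi\int_0^1R'^2\,\big(1-u_z(R(z),z)\big)^2dz, \tag{5.9}$$
where the equality is the boundary condition. The axial velocity is controlled by (2.1) and Lemma 5.1:
$$\int_\delta^{1-\delta}u_z(R(z),z)^2\,dz\le CF_s\log\frac2{\delta\epsilon}. \tag{5.10}$$

To control the ends, let $\epsilon\le t\le1/2$ and $\Gamma_t=\Gamma\cap\{z<t\}\subset B(0,2t)$. The boundary condition gives $\pi R(t)^2=\int_{\Gamma_t}u\cdot n\,dS$. For the radial part of this integral we use $|n_r|\,dS=R\,d\varphi\,dz$ and (5.9). For the axial part we use $\int_\Gamma|n_z|\,dS=2\pi\epsilon^2$ and (5.1). By Cauchy–Schwarz,
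$$R(t)^2\le C\epsilon\sqrt{tF_s}. \tag{5.11}$$
The same bound holds for $R(1-t)$.

*6. End of proof.* Consider convex axisymmetric bodies $K_j$ of length one, with $\nu_j\to0$ and $\nu_j^4\log(1/\nu_j)E(K_j)$ bounded away from zero. By (5.8), this covers maximizers and the sequences in (d).

If $\epsilon_j\ge1$, then $a_1\asymp a_2$, and (5.3), (5.5) give $E(K_j)\le C\nu_j^{-2}$. This is impossible for large $j$. Hence $\epsilon_j\asymp\nu_j^2\to0$, and (5.7) shows that $F_s(K_j)=O(\epsilon_j^2)$.

Along a subsequence, the concave functions $h_j$ converge locally uniformly on $(0,1)$ to a concave $h$, and $h_j'\to h'$ almost everywhere. By (5.11), $h_j(t)\le Ct^{1/4}$ for $\epsilon_j\le t\le1/2$. By concavity, $h_j\le2h_j(t)$ on $[0,t]$. The same holds at the other end. The convergence is therefore uniform on $[0,1]$, with $h(0)=h(1)=0$ and $\max h=1$.

On $[\delta,1-\delta]$ we have $|h_j'|\le1/\delta$, and the traces of $u_z$ tend to zero in $L^2$ by (5.10). Passing to the limit in (5.9) and then letting $\delta\to0$,
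$$\liminf_j\frac{F_s(K_j)}{4\pi\epsilon_j^2}\ge\int_0^1h'^2 .$$
So $h\in H_0^1(0,1)$. Along the subsequence, (5.7) and Lemma 5.2 give
$$\limsup_j\nu_j^4\log(1/\nu_j)\,E(K_j)\le\tfrac{81}{16}J(h)\le C_* .$$
Together with (5.8) this proves (c). For a sequence as in (d), equality must hold, so every subsequential limit $h$ equals $h_*$. ∎

## 6. Results and discussion

### 6.1. Verification of shape sensitivities

Take the unit sphere with $\xi=e_z$ and polar angle $\vartheta$. The classical solutions give $F_0=6\pi$, $F_s=4\pi$, $\zeta=2e_z$, $P=12\pi$ and $E=1/2$, together with
$$s=\tfrac32\sin\vartheta\,e_\vartheta,\qquad f_n=-9\cos\vartheta,\qquad|t_\xi|=\tfrac32\sin\vartheta .$$
Formula (3.5) becomes
$$E'=-\frac9{16\pi}\int_\Gamma(3\cos^2\vartheta-1)\,\theta_n\,dS .$$
This vanishes for dilations and translations, as it must.

In the notation of [11], an axisymmetric body has $u_{e_z}=\hat u-\tilde u$ and $F_s=(1+U)F_0$. Then (3.5) reduces to their formula (3.27), with one additional term,
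$$2(\tilde f_n+\tilde p)\,\frac{R'z^{\rm S}}{R\alpha},$$
inside the square bracket. This is a cross term of $D[u]:D[u]$ that is missing from the May 2024 arXiv version. Without it, that formula returns $E'=-1$ instead of $0$ for the unit sphere with $\theta_n=1$.

### 6.2. Optimization results

Theorem 3.3 does not conflict with the computations of [11], which follow gradients in a finite-dimensional spline space. It shows that the computed efficiencies are not upper bounds at the given reduced volume.

Theorem 3.4 establishes, for slender convex bodies, the features observed in those computations. The limit profile is fore-aft symmetric and pointed. Its two cones together occupy the fraction $3q/\lambda\approx0.72$ of the length. By (5.6), the ratio of length to diameter of a maximizer is asymptotically about $2.17\,\nu^{-2}$.

The theorem also accounts for the growing advantage over spheroids reported in [11]. The profile $\sqrt{z(1-z)}$ is not in $H^1$, so by Step 6 the efficiency of a spheroid, even with its optimal slip, is $o(E_{\rm ax}(\nu))$. We have no error estimate in (c), so it should not be read as a numerical prediction in the range $\nu\ge0.6$ computed there.

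## 7. Conclusions

The optimal efficiency of any smooth slip-driven swimmer has a shape derivative given by boundary data of passive flows. Fixing the reduced volume does not bound the efficiency, because a thin spike adds towing drag at almost no cost in swimming power. Under convexity an optimum exists, its order is $\nu^{-4}/\log(1/\nu)$, and the axisymmetric optimum is asymptotically explicit.

Parts (b) and (c) of Theorem 3.4 show that, for small $\nu$, giving up axisymmetry gains at most a constant factor. We have not determined whether $E_{\rm c}(\nu)/E_{\rm ax}(\nu)\to1$, or whether the maximizer is unique at fixed $\nu$.

## Appendix A. Proof of Lemma 5.1

*Proof of (5.1).* Incompressibility is not needed here, so by density we may take $u\in C_c^\infty(\mathbb R^3)^3$. A ray from $x_0$ meets $\Omega$ in an interval $(t_0,\infty)$, on which
$$\int_{t_0}^\infty|u|^2dt=-t_0|u(t_0)|^2-2\int_{t_0}^\infty t\,u\cdot\partial_tu\,dt .$$
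Cauchy–Schwarz and integration over directions give the first inequality.

For the second, put $w=\chi(|x-x_0|/\rho)\,u$. The first inequality gives $\|w\|\le C\rho\|\nabla u\|$ and $\|\nabla w\|\le C\|\nabla u\|$. By convexity, the half-lines leaving $K$ parallel to the $i$th coordinate axis are disjoint and remain in $\Omega$. Integrating along them,
$$\int_\Gamma|w|^2|n_i|\,dS\le2\|w\|\,\|\nabla w\|\le C\rho\|\nabla u\|^2 .$$
Summing over $i$ and using $\sum_i|n_i|\ge1$ finishes the proof.

*Proof of (5.2).* For smooth bodies in translation, this follows from the curvature formula for the dissipation in [17]. In general we use Gaffney's inequality for convex domains ([1, Theorem 2.17]; see also [14, Lemma 3.2]). It states that if $K$ is bounded and convex, $v\in H^1(K)^3$ and $v\cdot n=0$ on $\Gamma$, then
$$\int_K|\nabla v|^2\le\int_K\big(|\operatorname{curl}v|^2+(\operatorname{div}v)^2\big).$$
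Equivalently $\int_KQ(\nabla v)\ge0$, where $Q(X)=(\operatorname{tr}X)^2-\operatorname{tr}(X^2)$.

Extend $u$ into $K$ as an $H^1$ field and set $v=u-\xi$. Integration by parts gives $\int_{\mathbb R^3}Q(\nabla u)=0$. In $\Omega$ we have $Q(\nabla u)=|\nabla u|^2-2|D[u]|^2$. Therefore
$$a(u,u)-\|\nabla u\|^2=\int_KQ(\nabla u)=\int_K\big(Q(\nabla v)+2\omega\cdot\operatorname{curl}v+2|\omega|^2\big)\ge-2|\omega|\int_\Gamma|v|\,dS .\qquad∎$$

## Appendix B. Proof of Lemma 5.2

*1. Existence.* Normalize a maximizing sequence by $\max h=1$. Then $I_1\ge1/2$ and $I_2\le1$, so $\int h'^2$ is bounded. A subsequence converges uniformly and weakly in $H_0^1$ to a concave maximizer.

*2. Optimality conditions.* Let $h$ be any maximizer, and put
$$k^2=\frac{4\int_0^1h'^2}{I_2},\qquad c=\frac{3I_2}{4I_1}.$$
Let $W\in C^2[0,1]$ solve $-W''=k^2(h-c)$ with $W(0)=W(1)=0$. The derivative of $\log J$ at $h$ in a direction $g\in H^1_0$ is a positive multiple of
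$$k^2\int_0^1(h-c)g-\int_0^1h'g'=\int_0^1(W-h)'g'.$$
The function $g\in H_0^1$ with $-g''=\delta_t$ is concave, hence an admissible direction. This gives $W(t)\le h(t)$ for every $t$.

The derivative vanishes for $g=h$, by homogeneity. Hence $h-W\ge0$ has zero integral against the nonzero measure $-h''\ge0$. This measure is therefore supported in the contact set $Z=\{t\in(0,1):h(t)=W(t)\}$.

*3. The contact set is an interval.* At $t\in Z$, every supporting line of $h$ touches $W$ from above. Thus $h$ is differentiable at $t$, with $h'(t)=W'(t)$ and $W''(t)\le0$. The last inequality means $h(t)\ge c$.

So $Z$ is a compact subset of the interval $\{h\ge c\}\subset(0,1)$, on which $W$ is concave. On a gap of $Z$, the function $h$ would be affine and $W$ concave with the same end values. That would force $W\ge h$ on the gap, a contradiction.

Hence $Z=[t_1,t_2]$, the function $h$ is $C^1$, and $h$ is affine on $[0,t_1]$ and on $[t_2,1]$. Since $h'(t_1)>0>h'(t_2)$, we have $t_1<t_2$.

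*4. The profile.* The function $h-W$ vanishes at $0$, and vanishes together with its derivative at $t_1$. Thus
$$0=\int_0^{t_1}z\,(h-W)''dz=k^2\int_0^{t_1}z\,(h-c)\,dz=k^2t_1^2\Big(\frac{h(t_1)}3-\frac c2\Big).$$
So $h(t_1)=3c/2$, and likewise $h(t_2)=3c/2$.

On $[t_1,t_2]$, $h-c$ is a positive solution of $y''+k^2y=0$ with equal end values. It therefore equals $B\cos k(z-z_0)$, where $z_0$ is the midpoint and $\gamma:=k(t_2-t_1)/2<\pi/2$. The two end slopes are opposite, so $t_1=1-t_2$.

Matching value and slope at $t_1$ gives $B\cos\gamma=c/2$ and $Bk\sin\gamma=3c/(2t_1)$. Hence $kt_1=3q$, where $q:=\cot\gamma$. After multiplying $h$ by a constant, we obtain $h(z)=H(kz)$ with $H$ as in (3.7), $k=2\lambda$ and $c=2q$.

*5. The parameter.* Direct integration gives
$$\lambda I_1=\tfrac92q^2+2q\gamma+1,\qquad\lambda I_2=9q^3+\tfrac92q+\tfrac12(9q^2+1)\gamma .$$
The definition of $c$ reads $3I_2=8qI_1$, which is exactly (3.6).

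The left side of (3.6) is negative for $0<q^2\le3/5$ and positive for $q^2\ge11/18$. In between, its derivative is
$$54q^2-11+10q\gamma-\frac{5q^2-3}{1+q^2}>0 .$$
The positive root is therefore unique, and $h$ is a multiple of $h_*$. Finally $\int h'^2=k^2I_2/4=\lambda^2I_2$, so
$$J(h_*)=\frac{I_2^3}{\lambda^2I_1^6}=\lambda\Big(\frac{8q}{3\lambda I_1}\Big)^3=\frac{16}{81}\,C_* .\qquad∎$$
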